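# Slow Conditional Mixing of Every Sampling Algorithm in Rényi Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Wang, Zhang and Zhu showed that Langevin Monte Carlo mixes quickly in KL divergence after conditioning on any well-visited set on which the target satisfies a log-Sobolev inequality. They asked whether this extends to Rényi divergence, and whether conditional mixing admits a lower bound. We prove that the extension is impossible for every algorithm with access to values and gradients of the potential. For each order $q>1$, conditional mixing requires $e^{\Omega(d)}$ queries, even with constant smoothness and local log-Sobolev constants, and on sets carrying 90% of both the target and the output. More precisely, from an $e^K$-warm start, the best conditional error achievable with $Q$ queries in the power divergence of order $q\ge1$ is $e^{(q-1)K}/Q$, up to factors polynomial in $K$, $\log Q$, the dimension and the local condition number. The proof deforms the target only where the algorithm rarely looks, and applies an intermediate value argument to the output law.

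## 1 Introduction

Suppose that a smooth target $\pi\propto e^{-V}$ on $\mathbb R^d$ satisfies a log-Sobolev inequality (LSI). Then MCMC algorithms sample from it in polynomial time, both in KL divergence and in every Rényi divergence [7, 8, 16]. Without isoperimetry, sampling can require exponentially many queries [11, 13].

Cheng, Wang, Zhang and Zhu [1] proposed an intermediate goal, *conditional mixing*. For every set $S$ on which $\pi$ satisfies an LSI, the output law $\mu$ should either give little mass to $S$ or have $\mu|S$ close to $\pi|S$. They proved that averaged Langevin Monte Carlo (LMC) achieves this in KL divergence in polynomial time.

Their guarantee in $\chi^2$ divergence is much weaker. For the Langevin diffusion averaged up to time $T$, it is of order $\chi^2(\mu_0\|\pi)/T$ [1, Lemma 2 and Proposition 2], and the numerator is usually exponential in $d$. Appendix A.3 of [1] describes an obstacle to obtaining Rényi bounds and leaves the extension open. The conclusion of [1] also asks for faster rates or a lower bound. We address both through one question:

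> *How small can any algorithm make the conditional Rényi divergence with $Q$ queries?*

The answer is that the Rényi divergence of order $q>1$ falls only logarithmically in $Q$, from its initial value $K$ to about $K-\frac{\log Q}{q-1}$.

The usual way to prove a sampling lower bound is to hide a mode. That does not suffice here, because conditional mixing allows an algorithm to ignore a mode, even one it has found. We use a different obstruction. Consider a light mode joined to a heavy mode over a barrier. An algorithm may stay in the light mode, or move entirely to the heavy one, but we show that it cannot *split* its mass between them. We then lower the barrier until staying is no longer allowed, in such a way that the output law changes gradually. At some point the algorithm must split its mass.

### 1.1 Main Contributions

1. **A lower bound for all algorithms.** Theorem 1 shows that every algorithm making $Q$ queries has conditional error at least about $e^{(q-1)K}/Q$. One target and one set witness this for all $q\ge1$.
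2. **A matching upper bound.** Theorem 2 shows that the averaged proximal sampler attains this rate for every $q\geq 1$.
3. **Optimality of the $\chi^2$ bound of [1].** Neither the exponent of $\chi^2(\mu_0\|\pi)$ nor that of the running time can be improved (Corollary 1).
4. **No Rényi extension.** For each fixed $q>1$, conditional mixing needs $e^{\Omega(d)}$ queries on a class where conditional mixing in KL needs $\operatorname{poly}(d)$ (Corollary 2).

## 2 Related Work

The analysis in [1] builds on the Fisher information bound of Balasubramanian et al. [3]. Liu et al. [15] developed a related theory for discrete chains. Chewi and Wibisono [10] improved the Fisher information rate using the proximal sampler [7, 14], and Chen et al. [6] improved its dimension dependence. Up to the accounting of queries, the case $q=1$ of Theorem 2 follows from [10] and the proof of [1, Lemma 1]. Chewi, Gerber, Lee and Lu [9] proved polynomial query lower bounds for small Fisher information. Small Fisher information is only a sufficient condition for conditional mixing in KL, so their bounds do not transfer to our problem. The exponential lower bounds of [11, 13] concern global sampling. We know of no earlier query lower bound for conditional mixing in Rényi or $\chi^2$ divergence.

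Several of our tools come from elsewhere. Hiding a mode in a random direction is standard [9, 11, 13]. Changing rarely queried inputs one at a time is the sensitivity argument used against pseudodeterministic algorithms [17]. Lemma 1 is the Lasry–Lions regularization [12], and Lemma 5 is a quantitative special case of the Aida–Shigekawa perturbation theorem [2]. We prove both lemmas for completeness.

## 3 Conditional Mixing in the Query Model

Let $\gamma=\mathcal N(0,\mathbb I_d)$ be the initial distribution. We write $\nu|S$ for a measure $\nu$ conditioned on $S$.

**Definition 1 (Targets and algorithms).** The class $\mathcal V(d,L,K)$ consists of the potentials $V$ with $L$-Lipschitz gradient whose Gibbs measure $\pi\propto e^{-V}$ satisfies $\gamma\le e^K\pi$. An algorithm adaptively queries points $x$, receives $(V(x),\nabla V(x))$, and outputs a point whose law we denote by $\mu$. It has *cost $Q$* if it makes at most $Q$ queries in expectation on every member of the class.

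The algorithm knows all numerical parameters and has unlimited randomness and computation. Like LMC in [1], it is not given the set $S$.

**Definition 2 (Divergences).** Let $\Psi_q(w)=\frac{w^q-1-q(w-1)}{q-1}$ for $q>1$, and $\Psi_1(w)=w\log w-w+1$. The power divergence and the Rényi divergence of order $q$ are

$$D_q(\mu\|\nu)=\int\Psi_q\Big(\frac{d\mu}{d\nu}\Big)d\nu,\qquad \mathcal R_q=\frac{\log(1+(q-1)D_q)}{q-1}.$$

Both are infinite unless $\mu\ll\nu$. In particular, $D_1=\mathcal R_1=\mathrm{KL}$ and $D_2=\chi^2$.

## 4 Optimal Rates of Conditional Mixing

### 4.1 Preliminaries

**Local log-Sobolev inequality.** We use the normalization of [1]. A measure $\nu$ satisfies $\mathrm{LSI}(\alpha)$ if

$$\operatorname{Ent}_\nu(g^2)\le\frac4\alpha\int|\nabla g|^2d\nu$$

for all locally Lipschitz $g$. By truncation, it is enough to check bounded Lipschitz $g$. The target $\pi$ satisfies $\mathrm{LSI}_S(\alpha)$ if $\pi|S$ satisfies $\mathrm{LSI}(\alpha)$.

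**Standard facts.** We use the following results from [4].

- (Bakry–Émery) A $\lambda$-strongly convex potential gives $\mathrm{LSI}(2\lambda)$.
- The image of an $\mathrm{LSI}(\alpha)$ measure under a $\Lambda$-Lipschitz map satisfies $\mathrm{LSI}(\alpha/\Lambda^2)$.
- (Holley–Stroock) Changing the potential by at most $1$ pointwise costs at most a factor $e^2$ in $\alpha$.
- (Poincaré) $\mathrm{LSI}(\alpha)$ implies $\operatorname{Var}_\nu g\le\frac2\alpha\int|\nabla g|^2d\nu$.
- (Rothaus) $\operatorname{Ent}_\nu(g^2)\le\operatorname{Ent}_\nu((g-\mathbb E_\nu g)^2)+2\operatorname{Var}_\nu g$.

We also use $\gamma(|x|\ge\sqrt d+\tau)\le e^{-\tau^2/2}$, and the cap bound $\mathbb P(u_1\ge\tau)\le e^{-d\tau^2/2}$ for a uniform unit vector $u$ [5, Lemma 2.2]. Both hold for all $\tau\geq0$.

### 4.2 Lower and upper bounds

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $K\ge3$, $Q\ge1$ and $M=K+\log Q$, and suppose that*

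$$\log M\le\varepsilon M\le K/C,\qquad d\ge CM/\varepsilon^8.$$

*For every algorithm of cost $Q$ on $\mathcal V(d,C/\varepsilon,K)$, there are a potential in this class and a set $S$ such that $\pi$ satisfies $\mathrm{LSI}_S(\varepsilon^4/C)$, $\pi(S)\ge0.9$, $\mu(S)\ge0.9$, and*

$$D_q(\mu|S\,\|\,\pi|S)\ \ge\ \frac{e^{(q-1)K}}{Q}\,e^{-Cq\varepsilon M}\qquad\text{for all }q\ge1.$$

Since $\mu(S)\ge0.9$, the small-mass alternative in conditional mixing does not help the algorithm. The parameter $\varepsilon$ trades the sharpness of the bound against the conditioning of the target. We prove Theorem 1 in Section 5.

For the upper bound we use the *averaged proximal sampler* with step size $h=1/(2Ld)$. Starting from $x_0\sim\gamma$, it draws

$$y_n\sim\mathcal N(x_n,h\mathbb I_d),\qquad x_{n+1}\sim\text{the density proportional to }e^{-V(x)-|x-y_n|^2/(2h)}.$$

It outputs $x_n$ for a uniformly random $n\in\{1,\dots,N\}$.

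**Theorem 2.** *Let $K\ge1$. The averaged proximal sampler can be implemented exactly with cost $O(KN)$ on $\mathcal V(d,L,K)$. For every $q\ge1$ and every $S$ such that $\pi$ satisfies $\mathrm{LSI}_S(\alpha)$,*

$$D_q(\mu|S\,\|\,\pi|S)\le C_q\,\frac{LdK}{\alpha\,\mu(S)^q}\cdot\frac{e^{(q-1)K}}N.$$

*Here $C_q$ depends only on $q$, and $C_q\le16$ for $q\le2$.*

The proof, in Appendix B, tracks the dissipation of $D_q$ rather than that of $\mathcal R_q$.

### 4.3 Applications

Let $\mathrm{Err}_q(Q)$ be the smallest worst-case value of $D_q(\mu|S\,\|\,\pi|S)$ achievable at cost $Q$. The worst case is over $V\in\mathcal V(d,L,K)$ and sets $S$ with $\mathrm{LSI}_S(\alpha)$ and $\mu(S)\ge0.9$.

**Corollary 1 (Minimax rate).** *There is a universal $C'$ such that the following holds. Let $K\ge3$, $Q\ge C'K$ and $M=K+\log Q$. If $K\ge C'\log M$, $d\ge M^9$, $L\ge M$ and $\alpha\le M^{-4}$, then for all $q\geq1$,*

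$$M^{-C'q}\,\frac{e^{(q-1)K}}Q\ \le\ \mathrm{Err}_q(Q)\ \le\ O_q\Big(\frac{LdK^2}{\alpha}\Big)\frac{e^{(q-1)K}}Q .$$

*Proof.* Take $C'\ge e^C$, so that $\log M\ge C$. Apply Theorem 1 with $\varepsilon=(\log M)/M$, and Theorem 2 with $N=\Theta(Q/K)$. ∎

When $d$, $L$ and $1/\alpha$ are polynomial in $M$, the two sides agree up to a power of $M$. This has three consequences.

- For $q=2$ the optimal error is about $e^K/Q$, while $\chi^2(\gamma\|\pi)\le e^K$. So the bound of order $\chi^2(\mu_0\|\pi)/T$ in [1] has the best possible exponents. For $q=1$ the optimal error is about $1/Q$.
- For fixed $q>1$, the optimal conditional Rényi divergence is $\big(K-\frac{\log Q}{q-1}\big)_+ +O_q(\log M)$.
- For $q\in[1,2]$, a conditional Rényi error of at most $1$ is achievable with $\operatorname{poly}(K)$ queries if and only if $q=1+O(\frac{\log K}{K})$.

**Corollary 2 (Exponential cost at constant conditioning).** *For every $q>1$ there are constants $L,\alpha,c>0$ such that the following holds for all large $d$, with $K=cd$. For every algorithm of cost $e^{(q-1)K/2}$ on $\mathcal V(d,L,K)$, there are a target and a set $S$ with $\mathrm{LSI}_S(\alpha)$, $\pi(S)\geq0.9$, $\mu(S)\ge0.9$ and*

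$$\mathcal R_q(\mu|S\,\|\,\pi|S)\ge K/5 .$$

*Proof.* Take $\varepsilon=\frac{q-1}{4Cq^2}$ and $c=\frac{\varepsilon^8}{Cq}$. Since $M\le qK$, Theorem 1 applies for large $d$ and gives $D_q\ge e^{(q-1)K/4}$. ∎

## 5 Construction of the Hard Targets

In this section and Appendix A, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal and independent of $C$. We choose $C$ large at the end. The hypotheses of Theorem 1 give $M\ge K\ge C$ and $1/M\le\varepsilon\le1/C$. Fixed powers of $M$ are $e^{O(\varepsilon M)}$. Set

$$R=\frac{\sqrt M}\varepsilon,\quad k=K-2\varepsilon M,\quad H=(1+3\varepsilon)^2\log(4Q),\quad r=\sqrt{2H},\quad b=r+\varepsilon\sqrt M .$$

Then $H=\log Q+O(\varepsilon M)\le2M$, $\ \varepsilon M\le k\le M$, and $b\le3\sqrt M<R\le\varepsilon\sqrt d$.

**One-dimensional profiles.** For $m\in\{k,k+H\}$, let $\eta=2m/R$ and $\lambda=\eta/(R+\eta)$. Define a convex well of depth $m$ centered at $R$:

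$$W_m(s)=\begin{cases}s^2/2,&s\le-\eta,\\ -m+\lambda(s-R)^2/2,&-\eta\le s\le R,\\ -m+(s-R)^2,&R\le s\le2R,\\ -m-R^2+s^2/2,&s\ge2R.\end{cases}$$

Let $\psi(s)=s^2/2-W_{k+H}(s)$ for $s\le r$. Extend $\psi$ to a $C^1$ function by letting $\psi'$ decrease linearly to $0$ on $[r,b]$ and vanish afterwards. Write $\Delta=\psi(b)$, and put

$$U_0=W_{k+H}+\psi,\qquad U_1=W_k,\qquad G_i(s)=s^2/2-U_i(s).$$

The profile $U_0$ has a light mode at $0$, a barrier of height about $H$, and a heavy mode at $R$. It equals $s^2/2$ for $s\le r$. The profile $U_1$ has no barrier.

**Switching between the profiles.** We need to pass from $U_0$ to $U_1$ at different speeds in different places. For nonempty $F\subseteq\mathbb R^d$, define

$$\sigma_F(x)=\sup_{z}\Big[\min\Big\{1,\frac{\operatorname{dist}(z,F)^2}{R^2}\Big\}-\frac{2|x-z|^2}{R^2}\Big].$$

**Lemma 1.** *We have $0\le\sigma_F\le1$ and $|\nabla\sigma_F|\le3/R$, and $\nabla\sigma_F$ is $4/R^2$-Lipschitz. The value $\sigma_F(x)$ depends only on the part of $F$ within distance $2R$ of $x$. It equals $1$ if $\operatorname{dist}(x,F)\ge R$, and $0$ if $F$ contains the ball of radius $R$ around $x$.*

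**The family of potentials.** Let $\kappa=\sigma_F$ for $F=\{|x|\ge(1+2\varepsilon)\sqrt d\}$. This cutoff equals $1$ for $|x|\le(1+\varepsilon)\sqrt d$ and $0$ for $|x|\ge(1+3\varepsilon)\sqrt d$. Let $J=\lceil2R^2\rceil$. Given a unit vector $u$ and nonempty sets $F_1,\dots,F_J$, write $s=\langle x,u\rangle$ and define

$$V_\theta(x)=\frac{|x|^2}2-\kappa(x)\big[(1-\theta(x))G_0(s)+\theta(x)G_1(s)\big],\qquad\theta=\frac1J\sum_{j=1}^J\sigma_{F_j}.\tag{1}$$

**Lemma 2.** *Every potential of the form (1) belongs to $\mathcal V(d,O(1/\varepsilon),K)$ and satisfies $0\le|x|^2/2-V_\theta\le2R^2$.*

We compare these potentials with the ideal ones

$$\bar V_t(x)=|x|^2/2-(1-t)G_0(s)-tG_1(s),\qquad\pi_t\propto e^{-\bar V_t},\qquad t\in[0,1].$$

The heavy mode is represented by the set

$$B=\{s\ge b,\ |x|\le(1+\varepsilon)\sqrt d\}.$$

**A path along which the output moves slowly.** With an exact oracle, the output law need not be continuous in $t$: an algorithm could read $t$ from a function value and jump at a threshold. The next lemma prevents this by freezing the potential wherever the algorithm is likely to query it.

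**Lemma 3.** *For every algorithm of cost $Q$, there are a unit vector $u$ and potentials $V^0,\dots,V^n$ of the form (1), with output laws $\mu^0,\dots,\mu^n$, such that:*

*(a) $\mu^0(B)\le1/2$, and $\mathrm{TV}(\mu^{i-1},\mu^i)\le0.01$ for $1\le i\le n$.*

*(b) For each $i$ there is $t\in[0,1]$, with $t=1$ when $i=n$, such that $V^i=\bar V_t+\zeta+\tilde\zeta$. Here $|\tilde\zeta|\le1$, and $\zeta$ is $C^1$ with $|\zeta|\le2R^2$ and $|\nabla\zeta|=O(R)$. Moreover, $\zeta$ vanishes outside a closed set $E\supseteq\{|x|\ge(1+\varepsilon)\sqrt d\}$ with $\gamma(E)\le2e^{-\varepsilon^2d/2}$.*

**Covering the space.** Each test set consists of the heavy mode and a funnel reaching into the light mode. The funnel narrows at the rate that cancels the barrier.

**Lemma 4.** *Fix $t\in[0,1]$ and a unit vector $v\perp u$. Then $\mathbb R^d$ is covered by at most $e^{(1-t)H+O(\varepsilon M)}$ closed sets $S$, each of which satisfies:*

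*(a) $S\supseteq\{s\ge b,\ |\langle x,v\rangle|\le7\}$;*

*(b) $\pi_t(S\cap\{s<b\})\le e^{-K-(1-t)H+O(\varepsilon M)}$;*

*(c) $\pi_t|S$ satisfies $\mathrm{LSI}(\Omega(\varepsilon^4))$.*

*For $t=1$, the set $S=\mathbb R^d$ also satisfies (a)–(c).*

**Stability of the local LSI.** The frozen part $\zeta$ is too large for the Holley–Stroock principle, but it is supported on a very small set.

**Lemma 5.** *Let $\nu$ satisfy $\mathrm{LSI}(\alpha)$, and let $\zeta\in C^1$ vanish outside a closed set $E$. Suppose that $|\zeta|\le A$, $\frac4\alpha|\nabla\zeta|^2\le A$ and $\nu(E)\le e^{-A}/4$. Then $\nu'\propto e^{-\zeta}\nu$ satisfies $\mathrm{LSI}(\alpha/20)$.*

Lemmas 1–5 are proved in Appendix A.

**Proof of Theorem 1.** Take the path from Lemma 3.

*Choice of the target and the set.* Suppose first that $\mu^i(B)\ge0.95$ for some $i$. Let $V=V^i$ and $\mu=\mu^i$ for the first such $i$, so that $\mu(B)\le0.96$. Some vector $v$ in an orthonormal basis of $u^\perp$ satisfies

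$$\int_B\langle x,v\rangle^2d\mu\le\frac{(1+\varepsilon)^2d}{d-1}\le2.$$

Apply Lemma 4 with this $v$ and the value $t$ from Lemma 3(b). By Lemma 4(a) and Markov's inequality, every set in the cover has $\mu(S)\ge0.95-2/49\ge0.9$. Choose the one that maximizes $\mu(S\setminus B)$.

If there is no such $i$, take $V=V^n$, $t=1$ and $S=\mathbb R^d$.

In both cases $\mu(S)\geq0.9$ and $\mu(B^c)\ge0.04$. Hence $T=S\setminus B$ satisfies

$$\mu(T)\ge e^{-(1-t)H-O(\varepsilon M)}\ge e^{-O(\varepsilon M)}/Q.\tag{2}$$

*Comparison with the ideal measure.* Both $\pi$ and $\pi_t$ have density at most $e^{2R^2}$ with respect to $\gamma$. Therefore

$$\pi(E),\ \pi_t(E)\le2e^{2R^2-\varepsilon^2d/2}\le\delta:=e^{-CM/(4\varepsilon^6)}.$$

Outside $E$ we have $|V-\bar V_t|\le1$. It follows that $\int e^{-V}\ge e^{-1}(1-\delta)\int e^{-\bar V_t}$, and that

$$\pi(X)\le8\pi_t(X)+\delta\quad\text{for every Borel set }X.\tag{3}$$

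Summing Lemma 4(b) over the cover gives $\pi_t(s<b)\le e^{-K+O(\varepsilon M)}\le e^{-K/2}$. With Lemma 4(a), this yields $\pi_t(S^c)\le10^{-3}$. So $\pi(S)\ge0.9$ by (3).

Next, $T\subseteq(S\cap\{s<b\})\cup E$ and $\delta\le e^{-K-H}$. Thus (3) also gives

$$\pi(T)\le e^{-K-(1-t)H+O(\varepsilon M)}.\tag{4}$$

*The local LSI.* Apply Lemma 5 to $\nu=\pi_t|S$ and $\zeta$, with $A=O(R^2/\varepsilon^4)=O(M/\varepsilon^6)$. For large $C$ we have $\nu(E)\le2\delta\le e^{-A}/4$, as required. Then apply Holley–Stroock to $\tilde\zeta$. This shows that $\pi|S$ satisfies $\mathrm{LSI}(\Omega(\varepsilon^4))$.

*The divergence.* The set $T$ has positive volume. By (2) and (4),

$$w:=\frac{(\mu|S)(T)}{(\pi|S)(T)}\ge e^{K-O(\varepsilon M)}\ge e^2 .$$

For $w\ge e^2$ we have $\Psi_q(w)\ge w^q/(2q)$. This is immediate for $q=1$. For $q>1$ it follows from $\Psi_q(w)\ge(w^q-qw)/(q-1)$ and $w^{q-1}\ge2q-1$. Since $\Psi_q$ is nonnegative and convex, Jensen's inequality on $T$ gives

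$$D_q(\mu|S\,\|\,\pi|S)\ge(\pi|S)(T)\,\Psi_q(w)\ge\frac{\mu(T)\,w^{q-1}}{2q}\ge\frac{e^{(q-1)K-O(q\varepsilon M)}}{Q}.\qquad∎$$

## 6 Conclusions

Under a global LSI, KL and Rényi guarantees both have polynomial cost. Under a local LSI their costs are exponentially different, and the optimal conditional error is about $e^{(q-1)K}/Q$. The obstacle described in [1] therefore cannot be removed by a better analysis or a better sampler.

Our sets $S$ depend on only two linear coordinates, but they are generally not convex. We do not know the sharp exponent when conditional mixing is required only on convex sets. The polynomial factors in Corollary 1 are not optimized, and we have not treated the finite-state setting of [1].

## A Proofs of results in Section 5

### A.1 The switch: proof of Lemma 1

Let $\rho(z)=\min\{1,\operatorname{dist}(z,F)^2/R^2\}$. Taking $z=x$ in the supremum shows that $0\le\rho\le\sigma_F\le1$. Points with $|z-x|>R$ contribute negative values, so the supremum may be restricted to $|z-x|\le R$. Also, $\rho(z)$ depends only on the part of $F$ within distance $R$ of $z$. This proves the locality claim and the two stated values.

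The function $\sigma_F(x)+2|x|^2/R^2$ is a supremum of affine functions, so it is convex. On the other hand,

$$\sigma_F(x)-\frac{2|x|^2}{R^2}=\sup_z\Big[\Big(\rho(z)-\frac{|z|^2}{R^2}\Big)-\frac{|z-2x|^2}{R^2}\Big].$$

The term in parentheses is an infimum of concave functions of $z$. The bracket is therefore jointly concave in $(x,z)$, and its supremum over $z$ is concave in $x$.

These two properties imply that $\sigma_F$ is differentiable with $4/R^2$-Lipschitz gradient. A nonnegative function $f$ with $\Lambda$-Lipschitz gradient satisfies $|\nabla f|^2\le2\Lambda f$. Hence $|\nabla\sigma_F|^2\le8/R^2$. ∎

### A.2 Smoothness and warmness: proof of Lemma 2

The values and first derivatives of $W_m$ match at its three breakpoints. We have $\eta\le6\varepsilon\sqrt M$ and $\lambda=2m/(R^2+2m)\in[\varepsilon^3,1]$. So $W_m$ is $\varepsilon^3$-strongly convex, and

$$W_m(s)\ge-m+\varepsilon^3(s-R)^2/2.\tag{5}$$

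Since $W_m'\ge-\eta$ on $[-\eta,\infty)$ and $\eta(b+\eta)=O(\varepsilon M)$, we also have

$$W_m(s)\ge\min\{s,0\}^2/2-O(\varepsilon M)\qquad\text{for }s\le b.\tag{6}$$

The function $s-W_m'(s)$ is $1$-Lipschitz and vanishes outside $[-\eta,2R]$. It increases from $0$ to $R$ on $[-\eta,R]$ and decreases to $0$ on $[R,2R]$.

It follows that $0\le\psi'(s)\le s-W_{k+H}'(s)$ everywhere, and that $\psi'(r)\le r+\eta=O(\sqrt M)$. Moreover, $W_{k+H}(r)\le W_{k+H}(0)\le0$. Together with (6), these give

$$\operatorname{Lip}(\psi')=O(1/\varepsilon),\qquad 0\le\psi\le\Delta,\qquad H\le\psi(r)\le\Delta\le H+O(\varepsilon M).\tag{7}$$

Consequently, for $i=0,1$,

$$0\le G_i\le R^2+k+H\le2R^2,\qquad0\le G_i'\le R,\qquad\operatorname{Lip}(G_i')=O(1/\varepsilon).$$

Let $G=|x|^2/2-V_\theta$. Then $0\le G\le\max\{G_0,G_1\}\le2R^2$. By Lemma 1 and the product rule, $|\nabla G|=O(R)$ and $\operatorname{Lip}(\nabla G)=O(1/\varepsilon)$.

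Finally, $G_0=0$ for $s\le r$. By (5) and (7), the function $-k+\varepsilon^3(s-R)^2/2$ is a lower bound for $U_1$ everywhere, and for $U_0$ on $s\ge r$. Hence

$$\frac{d\gamma}{d\pi}\le\int e^Gd\gamma\le\int(e^{G_0}+e^{G_1})\,d\gamma\le1+2e^k\varepsilon^{-3/2}\le M^2e^k\le e^K.\qquad∎$$

### A.3 The path: proof of Lemma 3

We couple runs of the algorithm by giving them the same random seed. If two potentials agree outside a closed set, the two runs coincide unless the first one queries that set.

**Choice of $u$.** Let $X_u=\{\langle x,u\rangle\ge r,\ |x|\le(1+3\varepsilon)\sqrt d\}$. For fixed $x$ and uniform $u$, the cap bound gives

$$\mathbb P(x\in X_u)\le e^{-H/(1+3\varepsilon)^2}=\frac1{4Q}.$$

Run the algorithm on $|x|^2/2$, which belongs to the class. Its queries and its output make up at most $Q+1\le2Q$ points in expectation. So for some $u$, all these points avoid $X_u$ with probability at least $1/2$. Fix this $u$.

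Start with $F_1=\dots=F_J=\mathbb R^d$, so that $\theta\equiv0$, and call the resulting potential $V^0$. It equals $|x|^2/2$ outside $X_u$, and $B\subseteq X_u$. Hence $\mu^0(B)\le1/2$.

**The deformation.** Partition the ball $\{|x|\le2\sqrt d\}$ into finitely many Borel cells of diameter at most $R$. For a cell $\mathcal C$, let $\mathcal C^+$ be its closed $2R$-neighborhood. Call $\mathcal C$ *watched* if the algorithm, run on the current potential, queries $\mathcal C^+$ with probability more than $0.01$.

We proceed in rounds $j=1,\dots,J$. In round $j$, as long as $F_j$ contains a cell that is not watched, remove one such cell from $F_j$ and update the potential (1). Each round ends because there are finitely many cells. Let $V^1,\dots,V^n$ be the successive potentials.

By Lemma 1, removing $\mathcal C$ changes the potential only on $\mathcal C^+$. The coupling then gives $\mathrm{TV}(\mu^{i-1},\mu^i)\le0.01$, which proves (a).

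**The frozen region is small.** At the end of round $j$, every cell left in $F_j$ is watched. Choose a maximal family of these cells whose sets $\mathcal C^+$ are pairwise disjoint. The current potential belongs to the class by Lemma 2, so the expected number of queries is at most $Q$. The family therefore has at most $100Q$ members.

By maximality, every remaining cell is within distance $4R$ of a member of the family. Thus $E_j=\{x:\operatorname{dist}(x,F_j)\le R\}$ is covered by $\{|x|\ge2\sqrt d-R\}$ and at most $100Q$ balls of radius $7R$. Bounding the Gaussian density by its maximum shows that each such ball has $\gamma$-measure at most $(49eR^2/d)^{d/2}\le e^{-d}$.

Let $E=\{|x|\ge(1+\varepsilon)\sqrt d\}\cup\bigcup_jE_j$. Since $100QJ=e^{O(M)}$,

$$\gamma(E)\le e^{-\varepsilon^2d/2}+100QJe^{-d}\le2e^{-\varepsilon^2d/2}.$$

**The decomposition.** Consider $V^i=V_\theta$ at a moment when exactly $j$ rounds are complete. For $V^n$ we take $j=J$. Put

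$$t=\frac jJ,\qquad\theta^-=\frac1J\sum_{l\le j}\sigma_{F_l},\qquad\zeta=V_{\theta^-}-\bar V_t,\qquad\tilde\zeta=V_\theta-V_{\theta^-}.$$

At most one round is in progress, so $|\theta-\theta^-|\le1/J$ and $|\tilde\zeta|\le2R^2/J\le1$. Outside $E$ we have $\kappa=1$ and $\theta^-=t$, so $\zeta=0$ there. The bounds on $\zeta$ and $\nabla\zeta$ follow from Section A.2. This proves (b). ∎

### A.4 The test sets: proof of Lemma 4

Write $y=\langle x,v\rangle$, and let

$$\bar W=(1-t)W_{k+H}+tW_k,\qquad\phi=(1-t)(\Delta-\psi).$$

Then $0\le\phi\le(1-t)\Delta$, and $\phi=0$ for $s\ge b$. Under $\pi_t$, the coordinate $s$ has density proportional to $e^{\phi-\bar W}$. The other coordinates, including $y$, are independent standard Gaussians.

Let $\Phi$ be the standard Gaussian distribution function, and put $p(s)=\Phi(7)e^{-\phi(s)}$. For $a\in[0,1]$, define

$$S_a=\big\{x:\ (1-p(s))a\le\Phi(y)\le(1-p(s))a+p(s)\big\}.$$

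Let $n_t=\lceil1/\min p\rceil$. The sets $S_a$ with $a\in\{0,1/n_t,\dots,1\}$ cover $\mathbb R^d$. By (7), their number is at most $e^{(1-t)H+O(\varepsilon M)}$.

**(a)** For $s\ge b$, the interval defining $S_a$ contains $[1-p,p]=[\Phi(-7),\Phi(7)]$.

**(b)** Given $s$, the set $S_a$ has conditional probability $p(s)\le e^{-\phi(s)}$. By (6),

$$\pi_t(S_a\cap\{s<b\})\le\frac{\int_{-\infty}^be^{-\bar W}}{\int_R^{R+1}e^{-\bar W}}\le\frac{(b+2)e^{O(\varepsilon M)}}{e^{k+(1-t)H-1}}\le e^{-K-(1-t)H+O(\varepsilon M)}.$$

**(c)** Under $\pi_t|S_a$, the coordinate $s$ has density proportional to $e^{-\bar W}$. Given $s$, the variable $\Phi(y)$ is uniform on its interval. So $\pi_t|S_a$ is the image of an $\varepsilon^3$-strongly log-concave product measure under the map $(s,\xi,x')\mapsto(s,Y(s,\xi),x')$, where $\xi$ and $x'$ are standard Gaussian and

$$Y=\Phi^{-1}(\omega),\qquad\omega=(1-p(s))a+p(s)\Phi(\xi).$$

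It suffices to show that $|\nabla Y|^2=O(1/\varepsilon)$.

Let $I=\Phi'\circ\Phi^{-1}$. This function is concave on $[0,1]$, symmetric about $1/2$, and zero at both endpoints. Concavity gives $I(\omega)\ge pI(\Phi(\xi))$, so

$$0\le\partial_\xi Y=pI(\Phi(\xi))/I(\omega)\le1.$$

Let $\bar p=\min\{p,1-p\}$. Both $\omega$ and $1-\omega$ are at least $\bar p\,|\Phi(\xi)-a|$. Hence

$$I(\omega)\ge I(\bar p\,|\Phi(\xi)-a|)\ge|\Phi(\xi)-a|\,I(p),$$

and therefore

$$|\partial_sY|=\frac{|p'|\,|\Phi(\xi)-a|}{I(\omega)}\le\frac{p\,|\phi'|}{I(p)}.$$

As $p\to0$ we have $I(p)\sim p\sqrt{2\log(1/p)}$. So on $(0,\Phi(7)]$ we have $I(p)=\Omega(p\sqrt{\log(1/p)})$, which is $\Omega(p\sqrt\phi)$. Finally, $\phi\ge0$ and (7) imply $|\phi'|^2=O(\phi/\varepsilon)$. Thus $|\partial_sY|^2=O(1/\varepsilon)$.

For $t=1$ we have $\phi\equiv0$. The computation in (b) then applies to $S=\mathbb R^d$, and $\pi_1$ is itself $\varepsilon^3$-strongly log-concave. ∎

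### A.5 Sparse perturbations: proof of Lemma 5

Write $\mathcal E(g)=\frac4\alpha\int|\nabla g|^2d\nu$ and $\|g\|^2=\int g^2d\nu$. The variational formula for entropy and the LSI give

$$A\int_Eg^2d\nu\le\operatorname{Ent}_\nu(g^2)+\|g\|^2\log\int e^{A\mathbf 1_E}d\nu\le\mathcal E(g)+\tfrac14\|g\|^2.\tag{8}$$

Let $f$ be bounded and Lipschitz with $\mathbb E_{\nu'}f=0$. Put $g=fe^{-\zeta/2}$ and $\mathcal E'=\frac4\alpha\int|\nabla f|^2e^{-\zeta}d\nu$. The product rule gives $\mathcal E(g)\le2\mathcal E'+\frac A2\int_Eg^2d\nu$. By (8),

$$\mathcal E(g)\le4\mathcal E'+\tfrac14\|g\|^2.$$

Since $\int ge^{-\zeta/2}d\nu=0$, the Cauchy–Schwarz inequality gives

$$\Big(\int g\,d\nu\Big)^2=\Big(\int_Eg\,(1-e^{-\zeta/2})\,d\nu\Big)^2\le e^A\nu(E)\|g\|^2\le\tfrac14\|g\|^2.$$

The Poincaré inequality now yields

$$\tfrac34\|g\|^2\le\tfrac12\mathcal E(g)\le2\mathcal E'+\tfrac18\|g\|^2.$$

Hence $\|g\|^2\le4\mathcal E'$ and $\mathcal E(g)\le5\mathcal E'$.

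Let $Z=\int e^{-\zeta}d\nu\le5/4$. Using (8) again,

$$Z\operatorname{Ent}_{\nu'}(f^2)=\operatorname{Ent}_\nu(g^2)+\int g^2\zeta\,d\nu+\|g\|^2\log Z\le2\mathcal E(g)+\tfrac12\|g\|^2\le12\mathcal E'.$$

Also $Z\operatorname{Var}_{\nu'}f=\|g\|^2\le4\mathcal E'$. Rothaus's inequality removes the centering and gives the factor $12+2\cdot4=20$. ∎

## B Proof of Theorem 2

**Dissipation.** Let $P_\tau$ denote convolution with $\mathcal N(0,\tau\mathbb I_d)$, and let $\pi^Y=\pi*\mathcal N(0,h\mathbb I_d)$. Let $f_n$ be the density of $x_n$ with respect to $\pi$, and $g_n$ the density of $y_n$ with respect to $\pi^Y$.

Under the stationary joint law of $(x,y)$, the function $g_n$ is the conditional expectation of $f_n$ given $y$, and $f_{n+1}=P_hg_n$. In particular, $0<f_n,g_n\le e^K$.

We claim that for bounded positive $g$ and every $q\ge1$,

$$P_h\Psi_q(g)-\Psi_q(P_hg)\ge\frac h2(P_hg)^{q-2}|\nabla P_hg|^2.\tag{9}$$

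The usual semigroup interpolation writes the left side as

$$\frac q2\int_0^hP_\tau\big[(P_{h-\tau}g)^{q-2}|\nabla P_{h-\tau}g|^2\big]\,d\tau.$$

For $q\in[1,2]$, the function $(w,z)\mapsto w^{q-2}|z|^2$ is jointly convex. Jensen's inequality then proves (9), with an extra factor $q$ on the right. In particular, $P_h(g^2)\ge(P_hg)^2+h|\nabla P_hg|^2$. For $q>2$, (9) follows from

$$P_h(g^q)\ge\big(P_h(g^2)\big)^{q/2}\ge(P_hg)^q+\frac{qh}2(P_hg)^{q-2}|\nabla P_hg|^2.$$

Let $\mathrm{FI}_q(f)=\int f^{q-2}|\nabla f|^2d\pi$. Integrate (9) against $\pi$, use $\int\Psi_q(g_n)d\pi^Y\le\int\Psi_q(f_n)d\pi$, and sum over $n$. Since $D_q(\gamma\|\pi)\le Ke^{(q-1)K}$, we obtain

$$\frac1N\sum_{n=1}^N\mathrm{FI}_q(f_n)\le\alpha\Gamma_q,\qquad\Gamma_q:=\frac{4LdKe^{(q-1)K}}{\alpha N}.\tag{10}$$

**Conditioning on $S$.** Let $\bar f=\frac1N\sum_{n=1}^Nf_n$. The density of $\mu|S$ with respect to $\pi|S$ is $w=\pi(S)\bar f/\mu(S)$. In this step, expectations are under $\pi|S$.

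First let $q\in[1,2]$. We have $D_q(\mu|S\,\|\,\pi|S)\le\operatorname{Ent}(w^q)$, with equality for $q=1$. For $q>1$ we argue as in [16]. The function $\Lambda(\tau)=\log\mathbb Ew^\tau$ is convex with $\Lambda(1)=0$, so

$$\operatorname{Ent}(w^q)=e^{\Lambda(q)}\big(q\Lambda'(q)-\Lambda(q)\big)\ge\frac{e^{\Lambda(q)}\Lambda(q)}{q-1}\ge\frac{e^{\Lambda(q)}-1}{q-1}.$$

The local LSI, the convexity of $\mathrm{FI}_q$ and (10) now give

$$D_q(\mu|S\,\|\,\pi|S)\le\frac{q^2}\alpha\cdot\frac{\pi(S)^{q-1}}{\mu(S)^q}\,\mathrm{FI}_q(\bar f)\le\frac{q^2\Gamma_q}{\mu(S)^q}.\tag{11}$$

Now let $q>2$, and put $c_n=(\mathbb Ef_n^{q/2})^{2/q}$. Since $|f_n-c_n|^q\le(f_n^{q/2}-c_n^{q/2})^2$, the local Poincaré inequality gives

$$\int_S|f_n-c_n|^qd\pi\le\frac{q^2}{2\alpha}\mathrm{FI}_q(f_n).$$

Averaging over $n$ and using convexity, we find a constant $c$ with $\mathbb E|w-c|^q\le q^2\Gamma_q/\mu(S)^q$. Because $\mathbb Ew=1$, we have $\mathbb E|w-1|^q\le2^q\,\mathbb E|w-c|^q$. By (11) with $q=2$,

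$$\mathbb E|w-1|^2\le4\Gamma_2/\mu(S)^2\le4\Gamma_q/\mu(S)^q.$$

The stated bound follows from $\Psi_q(w)=O_q(|w-1|^2+|w-1|^q)$.

**Implementation.** We use rejection sampling, as in [7]. Given $y$, let $F(x)=V(x)+|x-y|^2/(2h)$. Starting from $z=y$, iterate $z\leftarrow y-h\nabla V(z)$. This map is a $\frac12$-contraction, and $h\nabla F(z)$ is the difference between $z$ and its image. So after $O(1+\log(1+h|\nabla V(y)|^2))$ queries we have $h|\nabla F(z)|^2\le1$.

The function $F$ is $(1/h-L)$-strongly convex and $(1/h+L)$-smooth. Use its quadratic lower bound at $z$ as a Gaussian rejection envelope. Each proposal costs one query and is accepted with probability at least

$$\Big(\frac{1-hL}{1+hL}\Big)^{d/2}\exp\Big(-\frac{|\nabla F(z)|^2}{2(1/h-L)}\Big)\ge e^{-2}.$$

It remains to average over $y$. Smoothness and translation invariance of Lebesgue measure give $\mathbb E_\pi e^{-\langle\nabla V,z\rangle}\le e^{L|z|^2/2}$ for every $z$. Hence $\mathbb E_\pi|\nabla V|^2\le Ld$, and so $\mathbb E_{\pi^Y}|\nabla V|^2\le3Ld$. Since $g_n\le e^K$, Jensen's inequality gives

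$$\mathbb E\log(1+h|\nabla V(y_n)|^2)\le\log(1+2e^K).$$

Each iteration therefore uses $O(K)$ queries in expectation. ∎
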